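# Adaptive Off-Policy Inference Given the Reported Standard Error: Lower Bounds for M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

When bandit policies do not converge, variance-stabilized $M$-estimators are asymptotically normal only after multiplication by a random matrix, and the normalized error can remain dependent on that matrix. We ask whether some other estimator is normal *conditionally on its reported standard error*. We consider procedures that see the data and the policies used, and that must work, locally uniformly, under every algorithm with action probabilities at least $\epsilon$. For smooth, possibly misspecified $M$-estimands, a mixed normal limit forces the reported variance up to the efficiency bound of the least informative permitted policy, whichever algorithm was actually run. The same bound governs any interval that covers conditionally on being short, and its constant is sharp.

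We then allow a calibration error $\delta=\epsilon^{b/2}$, with $\epsilon\to0$ after the sample size tends to infinity. If outcome noise contributes to the influence function, the reported variance must be at least $\epsilon^{-\gamma(b)+o(1)}$ for an explicit exponent. Here $\gamma(b)=b/4$ for $b\le1$, and $\gamma(b)=(b-1+2^{-b})/(b+1)$ for integer $b$. When the influence function is bounded, a randomized estimator attains this exponent on experiments with good realized overlap.

## 1 Introduction

Adaptive experiments are usually summarized by an estimate and a standard error. Later analyses tend to treat the estimate as normal given the standard error. This is the model behind inverse-variance meta-analysis, empirical Bayes shrinkage, and the practice of acting only on precise results. For i.i.d. data it is justified even under misspecification, because the sandwich variance converges to a constant (White, 1982).

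For bandit data, a large literature restores normality by weighting each round with an estimate of its inverse conditional standard deviation, or a related quantity (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Zhang et al., 2021). Leiner, Dunn and Ramdas (2025) extend this approach to off-policy projection parameters of misspecified models. Assuming that action probabilities are bounded below, but not that policies converge, they prove a limit theorem of the form
$$B_T\sqrt T(\hat\theta_T-\theta^\star)\overset{d}{\to}N(0,I_d),\tag{1}$$
where $B_T$ is a random matrix that need not concentrate.

Statement (1) concerns only the marginal law of its left side. The natural strengthening is a *mixed normal* limit, in which the left side is also asymptotically independent of $B_T$. This would justify the uses above. It would also give a Wald interval for each contrast, which (1) alone does not.

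Such limits are classical when the average conditional variance converges in probability (Hall and Heyde, 1980), and Leiner et al. (2026) use that regime for self-normalized inference. Guo and Xu (2025) and Shen et al. (2026) obtain ordinary normal limits under stability conditions on the design. None of these results covers all algorithms. The known efficiency bounds do not exclude a mixed normal limit either. They concern unconditional risk, and they depend on the average propensity of the algorithm that was run (Armstrong, 2022; Li and Simchi-Levi, 2026).

The closest earlier work is by Chen and Andrews (2023). They study batched experiments conditionally on the realized stopping time, assignment probabilities and target. They show that, without restrictions on the algorithm, using only the last batch is optimal. We ask for much less. The conditioning variable is the standard error, or just one bit of it, and the analyst is free to coarsen or randomize it. Randomization is known to help greatly in selective inference (Fithian et al., 2014; Tian and Taylor, 2018), so one might expect this weaker requirement to be cheap.

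### 1.1 Our Contributions

All results concern procedures that must be valid along local perturbations of the outcome and context distributions, under every algorithm with overlap $\epsilon$.

**Exact calibration.** Theorem 1 shows that an interval which covers conditionally on being short can be no shorter than the efficient interval for the *worst* permitted policy. This applies even when the experiment actually run was uniformly randomized. Corollary 1 deduces that every mixed normal version of (1), for any estimator, reports the worst-case covariance or more. For the mean of one arm, this is the precision obtained by keeping only $\epsilon T$ pulls. Proposition 1 shows that the constant is sharp.

**Approximate calibration.** Theorem 2 allows the joint distribution function of the $z$-statistic and the standard error to be wrong by $\delta=\epsilon^{b/2}$. Under a nondegeneracy condition, the cost remains polynomial as $\epsilon\to0$. Theorem 3 matches the exponent for every $b>0$, for bounded influence functions and experiments with good realized overlap. In particular, when $b\le1$ the optimal inflation of the standard error is $\delta^{-1/4+o(1)}$.

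### 1.2 Paper Outline

Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 constructs the estimator that matches Theorem 2. Section 5 discusses limitations. The proofs are in the Appendix.

### 1.3 Notation

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z_p=\Phi^{-1}(p)$, and $\mathrm{He}_k$ for the probabilists' Hermite polynomials. The expectation $\mathbb E_{P,\pi}$ is over one round with action drawn from $\pi$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. All maps are assumed measurable.

## 2 Problem Setup

A law $P$ consists of a context distribution $p(x)$ and outcome distributions $p(y\mid x,a)$ for $K\ge2$ actions. Given the history $\mathcal H_{t-1}$, round $t$ produces
$$(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x)\,p(y\mid x,a).$$
For $0<\epsilon\le1/K$, let $\Pi_\epsilon$ be the set of policies with $\pi(a\mid x)\ge\epsilon$ everywhere.

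An *algorithm* chooses each $\pi_t\in\Pi_\epsilon$ as a function of $\mathcal H_{t-1}$, and may depend on the horizon $T$. A *procedure* sees $T$, $\epsilon$, $\mathcal H_T$, the functions $\pi_1,\dots,\pi_T$, and independent random numbers. Like the method of Leiner, Dunn and Ramdas, it is not told what the algorithm would have done on other histories.

For a fixed evaluation policy $\pi_e$ and a contrast $\eta\in\mathbb R^d$, the targets are
$$\theta^\star(P)=\arg\max_\theta\mathbb E_{P,\pi_e}[m_\theta(X,A,Y)],\qquad \psi(P)=\eta^\top\theta^\star(P).$$
The working model behind $m_\theta$ may be wrong.

Fix a law $P_0$. A *direction* is a pair of bounded functions $g_0(x)$ and $g_1(x,a,y)$ with $\mathbb E[g_0]=0$ and $\mathbb E[g_1\mid X,A]=0$ under $P_0$. Let $P_u$ multiply $p(x)$ by $1+ug_0$ and $p(y\mid x,a)$ by $1+ug_1$. If $|u|\max_i\|g_i\|_\infty>1/2$, put $P_u=P_0$.

A *local sequence* is $P_{h/\sqrt T}$ for a fixed direction and a fixed $h\in\mathbb R$. A *scenario* is a local sequence together with a sequence of algorithms, one for each $T$. Targets are always evaluated at the law generating the data. The limit (1) is stated at a fixed law. We require validity along local sequences, as is usual in efficiency theory, to exclude superefficiency.

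**Assumption 1 (Smooth target).** There is a function $\phi(x,a,y)\in\mathbb R^d$, centered and square integrable under $(P_0,\pi_e)$, such that in every direction
$$\theta^\star(P_u)=\theta^\star(P_0)+u\,\mathbb E_{P_0,\pi_e}[\phi\,(g_0+g_1)]+o(u).$$

This is the standard expansion of a smooth $M$-estimand, with $\phi=-\mathbb E_{P_0,\pi_e}[\ddot m_{\theta^\star}]^{-1}\dot m_{\theta^\star}$.

With expectations under $P_0$, put $\bar\phi(x,a)=\mathbb E[\phi\mid x,a]$ and $\nu(x)=\sum_a\pi_e(a\mid x)\bar\phi(x,a)$. The efficient covariance for i.i.d. sampling from a policy $q$ is
$$\Sigma(q)=\mathbb E[\nu\nu^\top]+\mathbb E\sum_a\frac{\pi_e(a\mid X)^2}{q(a\mid X)}\operatorname{Var}(\phi\mid X,a).$$
The worst-case variance of the contrast is
$$V_\epsilon=\sup_{q\in\Pi_\epsilon}\eta^\top\Sigma(q)\eta .$$

Suppose a procedure reports $\hat\psi_T$ with standard error $\hat\sigma_T/\sqrt T>0$. Let $Z_T=\sqrt T(\hat\psi_T-\psi)/\hat\sigma_T$, and define the *calibration error*
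$$\mathrm{cal}_T=\sup_{z,s}\big|\mathbb P(Z_T\le z,\ \hat\sigma_T\le s)-\Phi(z)\,\mathbb P(\hat\sigma_T\le s)\big|.$$
The procedure is *$\delta$-calibrated* if $\limsup_T\mathrm{cal}_T\le\delta$ in every scenario.

**Example 1 (Stabilization does not calibrate).** Take two arms with equal means, unit variances and no contexts, and let $\psi$ be the mean of arm 1. With the true nuisance functions, the first coordinate of (1) corresponds to
$$Z_T=\frac1{\sqrt T}\sum_t\frac{1\{A_t=1\}(Y_t-\psi)}{\sqrt{\pi_t(1)}},\qquad \frac1{\hat\sigma_T}=\frac1T\sum_t\sqrt{\pi_t(1)}.$$
Sample uniformly for $T/2$ rounds. Then give probability $1-\epsilon>1/2$ to the arm with the larger sample mean. In the limit $Z_T=(N_1+N_3)/\sqrt2$, and the smaller standard error is reported when $N_1>N_2$, where $N_1,N_2,N_3$ are independent standard normals. The correlation between $Z_T$ and $N_1-N_2$ is $1/2$. Given the smaller standard error, the estimate is therefore too high with probability $2/3$.

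## 3 Main Results

We first let the analyst decide when to issue a short interval. The event $G_T$ on which this happens can be anything the procedure can compute, such as a randomized test of whether the policies have stabilized.

**Theorem 1.** Suppose Assumption 1 holds. Fix $\alpha\in(0,1)$ and $0<\ell<z_{1-\alpha/2}\sqrt{V_\epsilon}$. Let a procedure output an estimate $\hat\psi_T$ and an event $G_T$ such that, in every scenario,
$$\liminf_{T\to\infty}\Big\{\mathbb P\big(G_T,\ \sqrt T|\hat\psi_T-\psi|\le\ell\big)-(1-\alpha)\,\mathbb P(G_T)\Big\}\ge0.\tag{2}$$
Then $\mathbb P(G_T)\to0$ in every scenario.

Condition (2) permits conservative intervals, and it demands nothing in scenarios where $G_T$ has vanishing probability. Even so, short intervals are asymptotically never issued, however informative the realized design is.

**Corollary 1.** Suppose Assumption 1 holds, and let a procedure output $(\hat\theta_T,\hat\Sigma_T)$. Suppose that in every scenario $(\sqrt T(\hat\theta_T-\theta^\star),\hat\Sigma_T)$ is tight, and that each subsequential limit $(\xi,\Sigma)$ satisfies $\xi\mid\Sigma\sim N(0,\Sigma)$. Then, for each such limit, almost surely
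$$\Sigma\succeq\Sigma(q)\quad\text{for all }q\in\Pi_\epsilon .$$

Neither bound can be raised.

**Proposition 1.** Suppose Assumption 1 holds, and let $\bar\Sigma\succeq\Sigma(q)$ for all $q\in\Pi_\epsilon$. There is a procedure with $\sqrt T(\hat\theta_T-\theta^\star)\overset d\to N(0,\bar\Sigma)$ in every scenario. There is also one with $\sqrt T(\hat\psi_T-\psi)\overset d\to N(0,V_\epsilon)$ in every scenario.

These procedures are local, in that they are constructed from $P_0$. Their role is to show sharpness.

Exact calibration is a strong requirement, so we next allow a tolerance.

**Assumption 2 (Outcome noise matters).** For some action, labeled 1, we have $\mathbb E[\pi_e(1\mid X)\operatorname{Var}(\eta^\top\phi\mid X,1)]>0$ under $P_0$.

This assumption makes $V_\epsilon$ of order $1/\epsilon$. For $b>0$, define
$$e_0=0,\qquad e_{k+1}=\frac{e_k+\min(k,b)}2,\qquad \gamma(b)=\max_{k\ge1}\frac{e_k}k.\tag{3}$$

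**Theorem 2.** Suppose Assumptions 1 and 2 hold. Fix $b>0$ and $0<\zeta<\gamma(b)$. There are $C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $\epsilon^{b/2}$-calibrated procedure satisfies
$$\limsup_{T\to\infty}\mathbb P\big(\hat\sigma_T^2\le\epsilon^{-\gamma(b)+\zeta}\big)\le C\epsilon^{\zeta/4}$$
under $P_0$ and every sequence of algorithms.

Fact 4 in the Appendix evaluates (3). Some values follow.

| Tolerance $\delta$ | $\epsilon^{b/2}$, $b\le1$ | $\epsilon$ | $\epsilon^{3/2}$ | $\epsilon^2$ |
|---|---|---|---|---|
| Variance $\epsilon^{-\gamma(b)}$ | $\delta^{-1/2}$ | $\epsilon^{-5/12}$ | $\epsilon^{-17/32}$ | $\epsilon^{-49/80}$ |

As $b\to\infty$ the exponent tends to 1, the order in Theorem 1.

### An illustration: the mean of one arm

In the model of Example 1, $V_\epsilon=1/\epsilon$. Take $\epsilon=0.05$, the clipping level used for Thompson sampling by Leiner, Dunn and Ramdas. Under uniform sampling the usual 95% interval has half-length $1.96\sqrt{2/T}$.

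Consider any procedure that reports an interval at least this short with nonvanishing probability. We have $2\Phi(1.96\sqrt{0.1})-1<0.47$. Theorem 1 then gives a scenario and a subsequence along which the procedure reports such intervals with probability bounded away from zero, and fewer than 47% of them cover.

## 4 A Strategy for Approximate Calibration

We first treat targets $\psi(P)=\mathbb E_{P,\pi_e}[f(X,A,Y)]$ with $f$ known and $|f|\le1$. After rescaling, these include arm means, treatment effects and policy values with bounded outcomes. The score
$$\Gamma_t=\frac{\pi_e(A_t\mid X_t)}{\pi_t(A_t\mid X_t)}f(X_t,A_t,Y_t)$$
has conditional mean $\psi$ and conditional variance at most $1/\epsilon$.

**Theorem 3.** Fix $b,\zeta>0$ and $\lambda\in(0,1/K]$, and let $\delta=\epsilon^{b/2}$. For all small enough $\epsilon$, the procedure below satisfies
$$\limsup_{T\to\infty}\ \sup_{P,\ \text{algorithms}}\mathrm{cal}_T\le\delta .$$
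For large $T$, it reports $\hat\sigma_T^2\le\epsilon^{-\gamma(b)-\zeta}$ whenever $\pi_1,\dots,\pi_T\in\Pi_\lambda$. Its only other possible value of $\hat\sigma_T^2$ is at most $8/\epsilon$.

More generally, if Assumption 1 holds with $\eta^\top\phi$ bounded, then for small $\epsilon$ a procedure constructed from $P_0$ is $\delta$-calibrated and has the same variance bound on $\Pi_\lambda$.

The procedure reports the small standard error with a probability $p_\tau$ that grows with the time $\tau$ for which overlap stays good. It then draws its estimate from a density that imitates a normal density centered at the unknown truth. By the Hermite expansion, this requires nearly unbiased estimates of $p_\tau\vartheta^k$, where $\vartheta$ is the rescaled error of a pilot estimate. They must be nearly unbiased *for every stopping rule* $\tau$.

Estimating polynomial terms without bias is a familiar device (Lepski et al., 1999; Cai and Low, 2011). To handle stopping, we repeatedly track a martingale by a smoother process. This trades tracking error against speed, as in hedging with price impact (Bank et al., 2017).

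Define
$$r_j=\max(\delta,\epsilon^{j/2}),\qquad c_j=\epsilon^{e_j/2}.$$
Then
$$c_0=c_1=1,\qquad c_{j+1}=\sqrt{r_jc_j},\qquad r_j\le c_j.\tag{4}$$
Let $n=\lfloor T/3\rfloor$, $s=\epsilon^{-\gamma(b)/2-\zeta/4}$, $m=\lceil2b/\gamma(b)\rceil$, and $p_i=\delta^{2(1-i/n)}$ for $0\le i\le n$.

**Procedure 1 (Approximately calibrated estimate).**

1. Let $\bar\psi$ be the mean of $\Gamma_1,\dots,\Gamma_n$. If one of $\pi_1,\dots,\pi_n$ is outside $\Pi_\lambda$, go to step 5. Otherwise let $\tau$ be the largest $i\le n$ with $\pi_1,\dots,\pi_{n+i}\in\Pi_\lambda$.

2. Put $\beta_i=(\Gamma_{n+i}-\bar\psi)/\sqrt n$. For a sequence $y$, define
$$\mathcal I[y](i)=\sum_{l=1}^i n\{y(l)-y(l-1)\}\beta_l .$$
For each $k\le m$, start from $\xi_{k,k}=c_k\,\mathcal I[p]$. For $j=k-1,\dots,1$, set $w_j=\lceil nr_j/c_j\rceil$ and
$$\bar\xi_{k,j+1}(i)=\frac1{w_j}\sum_{l=i-w_j}^{i-1}\xi_{k,j+1}(l),\qquad \xi_{k,j}=\mathcal I[\bar\xi_{k,j+1}],\qquad \Delta_{k,j}=\xi_{k,j+1}-\bar\xi_{k,j+1}.$$
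Each $\xi$ is zero at nonpositive times.

3. Take $m$ consecutive blocks of $\lfloor n/m\rfloor$ rounds after round $2n$. Let $\hat\vartheta_l$ be the mean of $\sqrt n(\Gamma_t-\bar\psi)$ over block $l$. Define
$$\Xi_k=\frac1{c_k}\Big\{\xi_{k,1}(\tau)+\sum_{1\le j<k,\ j\le b}\hat\vartheta_1\cdots\hat\vartheta_j\,\Delta_{k,j}(\tau)\Big\},\qquad \varrho(y)=\varphi(y)\Big\{1+\sum_{k=1}^m\frac{\Xi_k\,\mathrm{He}_k(y)}{p_\tau\,s^k\,k!}\Big\}.$$

4. With probability $p_\tau$, draw $y$ from the density proportional to $\varrho^+$. Report $\hat\psi_T=\bar\psi+sy/\sqrt n$ and $\hat\sigma_T^2=s^2T/n$, and stop.

5. Let $\bar\Gamma$ and $\hat v$ be the mean and variance of $\Gamma_{2n+1},\dots,\Gamma_{3n}$. Draw an independent $Z'\sim N(0,1)$. Report $\hat\psi_T=\bar\Gamma+Z'\sqrt{(2/\epsilon-\hat v)_+/n}$ and $\hat\sigma_T^2=2T/(n\epsilon)$.

## 5 Conclusion

Over all algorithms with a given overlap, the limit theorem (1) cannot be strengthened to a locally uniform mixed normal limit without reverting to worst-case precision. A polynomial tolerance lowers the cost to the exponent (3), which is sharp for bounded influence functions on well-overlapped experiments. We note three limitations.

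**Known algorithms.** The lower bounds use algorithms that change course on events chosen against the procedure. They do not apply to a procedure that only needs to be valid for one known algorithm.

**Rare events.** The event that violates (2) may have small, though nonvanishing, probability. An interval with marginal level $1-\alpha\delta$ has conditional level $1-\alpha$ on every event of probability at least $\delta$. The polynomial cost in Theorem 2 concerns the conditional normal approximation, and we do not claim it for conservative coverage.

**Practical procedures.** Procedure 1 is designed to attain an exponent. We have not determined the subpolynomial factors or studied its behavior at realistic values of $\epsilon$.

## Appendix A Preliminaries

For a fixed direction, $\mathbb E_h$ and $\mathbb P_h$ refer to $P_{h/\sqrt T}$. A superscript names the algorithm.

**Fact 1 (Likelihood ratios).** Under any algorithm, the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ is a product over rounds. Each factor has conditional mean one, is bounded away from zero, and is within $C|h|/\sqrt T$ of one. Hence any product $L$ over consecutive rounds satisfies $\mathbb E_0L^N\le\exp(C_Nh^2)$ for every positive or negative integer $N$. In particular, $\mathbb P_h$ and $\mathbb P_0$ are mutually contiguous along every sequence of algorithms.

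**Fact 2 (Splicing).** Suppose algorithms $\mathcal A$ and $\mathcal A'$ agree through a stopping time $\tau$, and let $E\in\mathcal H_\tau$. Following $\mathcal A$ on $E$ and $\mathcal A'$ on $E^c$ is again an algorithm. Under it, a bounded output $F$ of a procedure has mean
$$\mathbb E^{\mathcal A}[1_EF]+\mathbb E^{\mathcal A'}[1_{E^c}F].$$
This is the observation behind conditional error functions in adaptive trials (Proschan and Hunsberger, 1995).

**Fact 3 (Least favorable directions).** Let $I(q)=\mathbb E_{P_0,q}[g_0^2+g_1^2]$ and $\dot\psi=\mathbb E_{P_0,\pi_e}[\eta^\top\phi\,(g_0+g_1)]$. Then the supremum of $\dot\psi^2/I(q)$ over directions is $\eta^\top\Sigma(q)\eta$. Cauchy–Schwarz gives the upper bound. It is approached by truncating and recentering $g_0=\eta^\top\nu$ and $g_1=\pi_e\,\eta^\top(\phi-\bar\phi)/q$.

**Fact 4 (The exponent).** Induction gives $e_k\le\min(k,b)$, and $e_2>0$. Thus (4) holds, and the maximum in (3) is attained at some $k\ge2$.

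If $b\le1$, then $e_k=b(1-2^{1-k})$ for $k\ge1$, so $\gamma(b)=b/4$.

If $b$ is an integer, the increments $e_{k+1}-e_k=1-2^{-k}$ increase for $k\le b$, and $e_{b+1}=b-1+2^{-b}$. Later increments are at most $(1-2^{-b})/2\le e_{b+1}/(b+1)$. Hence $\gamma(b)=e_{b+1}/(b+1)$.

## Appendix B Deferred Proofs

### B.1 Proof of Theorem 1

We pass from an unfavorable fixed policy to an arbitrary algorithm in small steps. At each step, splicing shows that the interval must cover conditionally on all earlier data. The remaining data carry too little information for that.

By Fact 3, choose $q\in\Pi_\epsilon$ and a direction with $\dot\psi=1$ and $\ell\sqrt{I(q)}<z_{1-\alpha/2}$. Put $B=\sup_\pi I(\pi)<\infty$. Choose $\ell'>\ell$, an integer $n$, and $\rho>0$ such that, with $\bar J=I(q)+2B/n$,
$$\alpha':=2\Phi\big(-\ell'\sqrt{\bar J+\rho}\big)>\alpha .$$
Define
$$\hat h=\sqrt T\{\hat\psi_T-\psi(P_0)\},\qquad F_h=1_{G_T}\big(1\{|\hat h-h|>\ell'\}-\alpha\big).$$
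Assumption 1 and (2) imply
$$\limsup_T\mathbb E_hF_h\le0\quad\text{for every }h\text{ and every sequence of algorithms.}\tag{5}$$

Fix a sequence of algorithms $\mathcal A$. Let $\mathcal A_i$ follow $\mathcal A$ through round $t_i=\lfloor iT/n\rfloor$ and use $q$ afterwards. We show by induction that $\mathbb P_0^{\mathcal A_i}(G_T)\to0$ for $i=1,\dots,n$. Since $\mathcal A_n=\mathcal A$, Fact 1 then gives the theorem.

**Conditioning on the past.** Let $D_h=\mathbb E_h^{\mathcal A_i}[F_h\mid\mathcal H_{t_{i-1}}]$. We claim that $\mathbb E_hD_h^+\to0$. For $i=1$ this is (5).

For $i>1$, follow $\mathcal A_i$ when $D_h>0$ and $\mathcal A_{i-1}$ otherwise. By Fact 2, the mean of $F_h$ under this algorithm is at least
$$\mathbb E_hD_h^+-\mathbb P_h^{\mathcal A_{i-1}}(G_T).$$
The last probability vanishes by induction and contiguity, so (5) proves the claim.

Contiguity now gives $\mathbb E_0D_h^+\to0$. With $\Lambda=N(0,1/\rho)$, bounded convergence yields
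$$\limsup_T\int\mathbb E_0D_h\,\Lambda(dh)\le0.\tag{6}$$

**Information in the remaining rounds.** Work under $\mathcal A_i$. Let $L_h$ be the likelihood ratio of the rounds after $t_{i-1}$, so that $\mathbb E_0D_h=\mathbb E_0[F_hL_h]$. Put
$$S=\frac1{\sqrt T}\sum_{t>t_{i-1}}\{g_0(X_t)+g_1(X_t,A_t,Y_t)\},\qquad J=\frac1T\sum_{t>t_{i-1}}I(\pi_t).$$
Then $\mathbb E_0S^2\le B$, and $J\le\bar J$ for $T\ge n$. Taylor expansion and the law of large numbers for bounded martingale differences give $\log L_h=hS-h^2J/2+o_p(1)$.

Fix $M>0$. By Fact 1, for each $h$,
$$\mathbb E_0\big[1\{|S|\le M\}\,|L_h-e^{hS-h^2J/2}|\big]\to0.$$
The left side is at most $1+e^{M|h|}$, so its $\Lambda$-integral also vanishes. Moreover, by Cauchy–Schwarz,
$$\int\mathbb E_0[L_h1\{|S|>M\}]\,\Lambda(dh)\le\int\min\{1,e^{Ch^2}\sqrt B/M\}\,\Lambda(dh)=:r(M),$$
and $r(M)\to0$ as $M\to\infty$.

The measure $e^{hS-h^2J/2}\Lambda(dh)$ is a normal law of variance $1/(J+\rho)$, multiplied by a mass of at least $\sqrt{\rho/(\bar J+\rho)}$. That normal law puts probability at least $\alpha'$ outside any interval of half-length $\ell'$. Therefore
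$$\int\mathbb E_0D_h\,\Lambda(dh)\ge(\alpha'-\alpha)\sqrt{\frac\rho{\bar J+\rho}}\ \mathbb P_0(G_T,|S|\le M)-r(M)-o(1).$$
With (6), this gives $\limsup_T\mathbb P_0(G_T)\le B/M^2+Cr(M)$. Letting $M\to\infty$ completes the induction. ∎

### B.2 Proof of Corollary 1

Fix $\eta$ and $0<v<v'<V_\epsilon$. Draw $U$ uniformly from $[v,v']$. Set $\hat\psi_T=\eta^\top\hat\theta_T$, $G_T=\{\eta^\top\hat\Sigma_T\eta\le U\}$ and $\ell=z_{1-\alpha/2}\sqrt{v'}$.

The function $w(\Sigma)=\mathbb P(\eta^\top\Sigma\eta\le U)$ is continuous, and it vanishes when $\eta^\top\Sigma\eta\ge v'$. Along any convergent subsequence, the portmanteau theorem bounds the lower limit in (2) from below by
$$\mathbb E\big[w(\Sigma)\big(1\{|\eta^\top\xi|<\ell\}-(1-\alpha)\big)\big]\ge0.$$
Theorem 1 gives $\mathbb P(\eta^\top\hat\Sigma_T\eta\le v)\to0$. Hence $\eta^\top\Sigma\eta\ge V_\epsilon$ almost surely. Apply this to a countable dense set of contrasts. ∎

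### B.3 Proof of Proposition 1

We pad the augmented inverse propensity score to a constant conditional variance, a classical martingale device (Dvoretzky, 1972). With independent $N_t\sim N(0,I_d)$, let
$$\Upsilon_t=\nu(X_t)+\frac{\pi_e(A_t\mid X_t)}{\pi_t(A_t\mid X_t)}(\phi-\bar\phi)(X_t,A_t,Y_t)+\{\bar\Sigma-\Sigma(\pi_t)\}^{1/2}N_t,$$
and put $\hat\theta_T=\theta^\star(P_0)+T^{-1}\sum_t\Upsilon_t$.

Under $P_u$, the conditional mean of $\Upsilon_t$ is $\mathbb E_{P_u,\pi_e}\phi=\theta^\star(P_u)-\theta^\star(P_0)+o(u)$. Its conditional covariance is $\bar\Sigma+O(u)$, uniformly over $\Pi_\epsilon$. Overlap and square integrability give the Lindeberg condition, so the martingale central limit theorem applies. For the scalar claim, replace $\phi$ by $\eta^\top\phi$ and $\bar\Sigma$ by $V_\epsilon$. ∎

### B.4 Proof of Theorem 2

Let $k\ge2$ attain the maximum in (3), and use the notation of (4). In this proof, put
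$$s=\epsilon^{-(\gamma(b)-\zeta)/2}\ge1,\qquad G=\{\hat\sigma_T\le s\},\qquad M=\epsilon^{-\zeta/2}.$$
Then $c_ks^k\le\epsilon^\zeta$.

By Assumption 2, there is a direction with $\dot\psi=1$, $g_0=0$, and $g_1=0$ off action 1. Write $g(t)=g_1(X_t,A_t,Y_t)$. Choose $q\in\Pi_\epsilon$ with $q(1\mid x)=\epsilon$.

Constants $C$ do not depend on $\epsilon$, $T$, the procedure or the algorithm. We take $\epsilon$ small and then $T$ large. Throughout, $0\le h\le1$.

**A test function.** Write $\sin^kv=\sum_{|l|\le k}\upsilon_le^{\mathrm ilv}$, and define
$$\chi(h)=\sin^k(h/s),\qquad \kappa(y,\sigma)=\sum_{|l|\le k}\upsilon_l\exp\Big(\frac{\mathrm ily}s+\frac{l^2\sigma^2}{2s^2}\Big).$$
The function $\kappa$ is real, and $|\kappa|\le C$ for $\sigma\le s$. For $Z'\sim N(0,1)$, we have $\mathbb E\kappa(h+\sigma Z',\sigma)=\chi(h)$. Also $\chi^{(j)}(0)=0$ for $j<k$, and $\chi^{(k)}(0)=k!s^{-k}$.

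Let $F=1_G\,\kappa(\sqrt T\{\hat\psi_T-\psi(P_0)\},\hat\sigma_T)$. We claim that for each fixed $h$, all large $T$ and every algorithm,
$$\big|\mathbb E_h[F-\chi(h)1_G]\big|\le C\delta\log(1/\delta).\tag{7}$$

Calibration along every sequence of algorithms gives $\mathrm{cal}_T\le2\delta$ for all algorithms once $T$ is large. Put $h_T=\sqrt T\{\psi(P_{h/\sqrt T})-\psi(P_0)\}$, which tends to $h$, and $\tilde\kappa(z,v)=\kappa(h_T+svz,sv)$. Then $F=1_G\tilde\kappa(Z_T,\hat\sigma_T/s)$. For $0\le v\le1$, we have $|\partial_1\tilde\kappa|\le C$ and $|\partial_{12}\tilde\kappa|\le C(1+|z|)$.

Let $[z]$ be $z$ clipped to $[-R,R]$, where $R=\sqrt{2\log(1/\delta)}$. Clipping $Z_T$ or $Z'$ changes the relevant expectation by at most $C\delta$. Moreover,
$$1_{v\le1}\tilde\kappa([z],v)=1_{v\le1}\tilde\kappa(R,v)-\int_{-R}^R1_{z\le y}\Big\{1_{v\le1}\partial_1\tilde\kappa(y,1)-\int_0^11_{v\le v'}\,\partial_{12}\tilde\kappa(y,v')\,dv'\Big\}dy.$$
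Replacing $Z_T$ by an independent $Z'$ thus changes $\mathbb E_hF$ by at most $C\delta R^2$, and it gives $\chi(h_T)\mathbb P_h(G)$. This proves (7).

**Comparing two continuations.** Fix an algorithm $\mathcal A$. Let $\mathcal A^t$ follow it through round $t$ and use $q$ afterwards. By integrating out the later rounds, define
$$U_t(h)=\mathbb E_h^{\mathcal A}[F\mid\mathcal H_t],\qquad U_t^\circ(h)=\mathbb E_h^{\mathcal A^t}[F\mid\mathcal H_t],$$
$$W_t(h)=\mathbb P_h^{\mathcal A}(G\mid\mathcal H_t)-\mathbb P_h^{\mathcal A^t}(G\mid\mathcal H_t),\qquad R_t=U_t-U_t^\circ-\chi W_t.$$

Differentiating any of these conditional expectations $j$ times inserts a factor $j!\,T^{-j/2}S_j$. Here $S_j$ is the elementary symmetric polynomial of degree $j$ in the variables $g(t')/(1+hg(t')/\sqrt T)$, $t'>t$. These variables are martingale differences under $\mathbb P_h$. If their conditional variances are at most $v$, adding one variable at a time gives $\mathbb E_h[S_j^2\mid\mathcal H_t]\le\binom Tjv^j$.

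We can take $v=C$ under $\mathcal A$, and $v=C\epsilon$ under $q$. Thus all derivatives of a given order of $U_t$, $W_t$ and $R_t$ are bounded by a constant, and
$$|\partial_h^jU_t^\circ|\le C_j\,\epsilon^{j/2}.\tag{8}$$

Let $\tau\le T$ be a stopping time and $E\in\mathcal H_\tau$. Apply (7) to $\mathcal A$ and to the algorithm that switches to $q$ after $\tau$ on $E$. By Fact 2, the two means differ by $\mathbb E_h[1_ER_\tau(h)]$. Choosing $E$ according to the sign of $R_\tau(h)$ gives
$$\mathbb E_h|R_\tau(h)|\le C\delta\log(1/\delta).$$
From now on, $\mathbb E$ and $\mathbb P$ refer to $P_0$ and $\mathcal A$. For any fixed $N>k$, Hölder's inequality and Fact 1 give $\mathbb E|R_\tau(h)|\le C_N\delta^{1-1/N}\log(1/\delta)$.

Let $\omega=\delta^{1/N}$. Taylor's theorem and polynomial interpolation give, pathwise for $j\le k$,
$$|R_\tau^{(j)}(0)|\le C_N\,\omega^{-j}\Big(\sum_{i=0}^{N-1}|R_\tau(i\omega)|+\omega^N\Big).$$
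Only finitely many values of $h$ are used. For $N$ large enough and $\epsilon$ small, we obtain $\mathbb E|R_\tau^{(j)}(0)|\le\sqrt M\delta$.

Write $U_t^j=\partial_h^jU_t(0)$. Using (8), the derivatives of $\chi$ at zero, and $W_T=0$, we get
$$\mathbb E|U_\tau^j|\le C\sqrt M\,r_j\quad(0\le j<k),\qquad \mathbb E|U_\tau^k|\le C\sqrt M\,r_k+k!s^{-k}\,\mathbb P(\tau<T).\tag{9}$$
The same interpolation, applied directly to the function of $h$ in (7), gives
$$|U_0^k-k!s^{-k}\mathbb P(G)|\le\sqrt M\delta.\tag{10}$$

**Localization.** Let $\tau$ be the first $t\ge0$ at which $|U_t^j|>Mr_j$ for some $0\le j<k$, or $T$ if there is none. By (9) and Markov's inequality,
$$\mathbb P(\tau<T)\le C/\sqrt M.\tag{11}$$
For $j<k$, let $\bar U_t^j$ be $U_{t\wedge\tau}^j$ clipped to $[-Mr_j,Mr_j]$. Among times $t\le\tau$, it can differ from $U_t^j$ only at $t=\tau$. Writing $\mathbb E_{t-1}$ for conditioning on $\mathcal H_{t-1}$, set
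$$D_j=\mathbb E\sum_{t=1}^\tau\big|\mathbb E_{t-1}U_t^j-U_{t-1}^j\big|,\qquad Q_j^2=\mathbb E\sum_{t=1}^\tau\operatorname{Var}_{t-1}(\bar U_t^j).$$

**Drift controls variance.** For $t\le\tau$,
$$\operatorname{Var}_{t-1}(\bar U_t^j)\le\mathbb E_{t-1}(\bar U_t^j)^2-(\bar U_{t-1}^j)^2+2Mr_j\big|\mathbb E_{t-1}\bar U_t^j-\bar U_{t-1}^j\big|.$$
Summing, taking expectations and using (9),
$$Q_j^2\le M^2r_j^2+2Mr_j\big(D_j+\mathbb E|U_\tau^j|\big)\le CMr_j(Mr_j+D_j).\tag{12}$$

**Variance controls the next drift.** Differentiate the identity $U_{t-1}(h)=\mathbb E_{t-1}[(1+hg(t)/\sqrt T)U_t(h)]$ at zero to get
$$U_{t-1}^{j+1}-\mathbb E_{t-1}U_t^{j+1}=\frac{j+1}{\sqrt T}\,\mathbb E_{t-1}[g(t)U_t^j].$$
Replacing $U_t^j$ by $\bar U_t^j$ costs at most $C/\sqrt T$ in the expected sum over $t\le\tau$, because only $t=\tau$ contributes. The variable $g(t)$ is bounded and conditionally centered. Cauchy–Schwarz therefore gives
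$$D_{j+1}\le CQ_j+C/\sqrt T.\tag{13}$$

**Combining the bounds.** The process $U_t^0$ is a martingale, so $D_0=0$. By (4), (12) and (13), induction gives $D_j\le CMc_j$ for $j\le k$ and large $T$. Since $|U_0^k|\le\mathbb E|U_\tau^k|+D_k$, the bounds (9)–(11) yield
$$\mathbb P(G)\le CMc_ks^k+C/\sqrt M\le C\epsilon^{\zeta/4}.\qquad∎$$

### B.5 Proof of Theorem 3

Let $\mathcal E$ be the event that $\pi_1,\dots,\pi_n\in\Pi_\lambda$, and let $G$ be the event that step 4 reports. If all policies lie in $\Pi_\lambda$, then $\tau=n$ and $p_\tau=1$. This gives the claims about $\hat\sigma_T^2$. It remains to bound the calibration error.

Put $\vartheta=\sqrt n(\psi-\bar\psi)1_{\mathcal E}$. For the analysis, set $\tau=0$ and $\hat\vartheta_l=0$ off $\mathcal E$, and redefine $\beta_i=\vartheta/n$ for $i>\tau$. The output is unchanged. Since $\{\tau\ge i\}\in\mathcal H_{n+i-1}$, each $\beta_i$ is now $\vartheta/n$ plus a martingale difference bounded by $2/(\lambda\sqrt n)$.

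Write $X\prec a$ if, for all $N\ge1$ and $\zeta'>0$, we have $\|X\|_{L^N}\le C_{N,\zeta'}\,\epsilon^{-\zeta'}a$, uniformly over $P$, algorithms and $T\ge T_0(\epsilon)$. This relation is preserved by products. It is also preserved by maxima of $\epsilon^{-O(1)}$ variables that satisfy it uniformly.

Azuma's inequality, applied to the pilot sum stopped before the first policy outside $\Pi_\lambda$, gives $\vartheta\prec1$. Freedman's inequality gives $\hat\vartheta_l\prec\epsilon^{-1/2}$.

**Size of the corrections.** Let $\xi(i)=\sum_{l\le i}H_l\beta_l$, with $H$ predictable and $\max_l|H_l|/p_l\prec c$. For $n\delta\le w\le n$, we claim that
$$\max_i\ \max_{i-w\le l\le i}\frac{|\xi(i)-\xi(l)|}{p_i}\prec c\sqrt{w/n}.\tag{14}$$

Divide time into cells of length $\lceil w/\log(1/\epsilon)\rceil$. On each cell, $p$ varies by a bounded factor. The Burkholder–Davis–Gundy inequality bounds the martingale part of the oscillation on a cell, and $\vartheta\prec1$ bounds the drift part. After division by $p$, both are $\prec c\sqrt{w/n}$. There are $\epsilon^{-O(1)}$ cells, a window of length $w$ meets $O(\log(1/\epsilon))$ of them, and $p$ is increasing. This proves (14).

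The integrand of $\xi_{k,k}$, divided by $p$, is $\prec c_k$. Suppose the integrand of $\xi_{k,j+1}$, divided by $p$, is $\prec c_{j+1}$ uniformly in time. By (4) and (14),
$$\max_i|\Delta_{k,j}(i)|/p_i\prec c_{j+1}\sqrt{r_j/c_j}=r_j.\tag{15}$$
The integrand of $\xi_{k,j}$ at time $l$ is
$$\frac n{w_j}\{\xi_{k,j+1}(l-1)-\xi_{k,j+1}(l-1-w_j)\}.$$
Divided by $p_l$, it is $\prec(c_j/r_j)r_j=c_j$ uniformly in time, so the induction continues. At $j=1$, (14) with $w=n$ gives $\max_i|\xi_{k,1}(i)|/p_i\prec1$.

For $j\le b$ we have $\hat\vartheta_1\cdots\hat\vartheta_j\prec1/r_j$. The definition of $\gamma(b)$ gives $s^{-k}\le c_k\epsilon^{\zeta/4}$ for all $k\ge1$. Therefore
$$\frac{\Xi_k}{p_\tau s^k}\prec\epsilon^{\zeta/4}.$$
For every $N\ge1$, the negative part of $1+x$ is at most $|x|^N$. Taking $N$ large gives $\mathbb E\int\varrho^-=o(\delta)$ as $\epsilon\to0$. Since $\int\varrho=1$, the density used in step 4 is within $2\int\varrho^-$ of $\varrho$ in $L^1$.

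**Mean of the corrections.** If $y$ is predictable, then $\mathcal I[y]-\vartheta\{y-y(0)\}$ is a martingale. Hence
$$\xi_{k,k}-c_k\vartheta(p-p_0)\qquad\text{and}\qquad\xi_{k,j}-\vartheta(\xi_{k,j+1}-\Delta_{k,j})$$
are martingales started at zero. Multiplying by powers of $\vartheta$ and adding shows that the same is true of
$$\xi_{k,1}+\sum_{j=1}^{k-1}\vartheta^j\Delta_{k,j}-c_k\vartheta^k(p-p_0).$$
The tower property gives $\mathbb E[\hat\vartheta_1\cdots\hat\vartheta_j\mid\mathcal H_{2n}]=\vartheta^j$. With $\bar p=\mathbb E[p_\tau\mid\mathcal H_n]$, optional stopping yields
$$\mathbb E[\Xi_k\mid\mathcal H_n]-\bar p\,\vartheta^k=-\delta^2\vartheta^k-\frac1{c_k}\sum_{b<j<k}\vartheta^j\,\mathbb E[\Delta_{k,j}(\tau)\mid\mathcal H_n].$$
For $j>b$ we have $r_j=\delta$. By (15), the last display divided by $s^k$ is $\prec\delta^2+\delta\epsilon^{\zeta/4}$.

**Calibration on $G$.** We have $\int\varphi|\mathrm{He}_k|\le k!$. Taylor's theorem in $L^1$ shows that $\varphi(y-v)$ differs from $\varphi(y)\sum_{k=0}^mv^k\mathrm{He}_k(y)/k!$ by at most $|v|^{m+1}$ in $L^1(dy)$. Take $v=\vartheta/s$, and note that $s^{-m}\le\delta^2$. We obtain
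$$\mathbb E\Big[1_{\mathcal E}\int\big|\mathbb E[p_\tau\varrho(y)\mid\mathcal H_n]-\bar p\,\varphi(y-\vartheta/s)\big|\,dy\Big]=o(\delta).$$
On $G$ we have $Z_T=y-\vartheta/s$. Also $\vartheta$ is $\mathcal H_n$-measurable and $\mathbb P(G)=\mathbb E[1_{\mathcal E}\bar p]$. Together with the bound on $\varrho^-$, this gives
$$\sup_z|\mathbb P(G,Z_T\le z)-\Phi(z)\mathbb P(G)|=o(\delta).\tag{16}$$

**Calibration off $G$.** Fix $\epsilon$ and condition on $\mathcal H_{2n}$. Let $v\le1/\epsilon$ be the average conditional variance of $\Gamma_{2n+1},\dots,\Gamma_{3n}$. The scores are bounded, so $\hat v-v\to0$ in probability.

Write $Z'$ as a sum of $n$ independent $N(0,1/n)$ steps. Then $\sqrt n(\bar\Gamma-\psi)+\sqrt{2/\epsilon-v}\,Z'$ is the endpoint of a martingale whose predictable variation is exactly $2/\epsilon$, and the Lindeberg condition holds. Thus the statistic $Z_T$ from step 5 is asymptotically standard normal. This holds along every sequence of laws, algorithms and conditioning histories, so it holds uniformly.

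The event $G$ depends only on $\mathcal H_{2n}$ and an independent coin. The analogue of (16) on $G^c$ therefore has error tending to zero as $T\to\infty$. Since $\hat\sigma_T$ is a function of $1_G$, the calibration claim follows.

**General targets.** Apply Procedure 1 to a rescaling of $f=\eta^\top\phi$, with $\zeta/2$ in place of $\zeta$. Undo the rescaling and add $\psi(P_0)$. By Assumption 1, along a local sequence the resulting target differs from $\psi$ by $o(T^{-1/2})$. This changes $Z_T$ by $o(1)$ on each of $G$ and $G^c$, so both calibration bounds persist. ∎
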